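# GOMORY–HU TREES FOR SHORT FLOWS: APPROXIMATE ALL PAIRS MINIMUM-COST FLOW IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gomory–Hu tree tells how much flow can be sent between any two nodes, but not how far the flow must travel. We extend all pairs flow analysis to undirected networks with $n$ nodes and $m$ edges in which the edges have lengths as well as capacities, both polynomially bounded positive integers. For $\varepsilon\ge n^{-o(1)}$, a randomized algorithm builds $O(\log^2 n)$ weighted trees in $m^{1+o(1)}$ time. With high probability, for every pair of nodes and every $k$, the trees give a cost that suffices to send $(1-\varepsilon)k$ units between the pair and is at most $n^{o(1)}$ times the minimum cost of sending $k$ units. For integers $k\le n^{o(1)}$, no flow need be given up. The trees also estimate the maximum flow on paths of bounded length, with the same two factors.

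These results follow from a low-diameter decomposition for flows. A random set of edges is deleted, containing an edge of length $\ell$ with probability at most $n^{o(1)}\ell/h$. For every pair, a $1-\varepsilon$ fraction of the maximum flow value that remains can then be routed, in the original network, on paths of length at most $h$.

**Key words.** network flow, cut tree, minimum-cost flow, length-bounded flow, low-diameter decomposition

**AMS(MOS) subject classifications.** 90B10, 90C35, 68Q25, 05C21

## 1. Introduction.

Gomory and Hu [GH] proved that all the maximum flow values of an undirected network are path minima in one weighted tree, and that $n-1$ flow computations find the tree. Gusfield [G] showed that these computations can be made in the uncontracted graph, with arbitrary minimum cuts. Cheng and Hu [CH] extended the saving to arbitrary cut functions. A cut tree can now be built in $m^{1+o(1)}$ time [ALPS], [AKL], essentially the time for a single flow [CKL].

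Suppose now that the edges also have lengths, representing cost or delay. We then want to know, for every pair of nodes, the least cost of sending $k$ units, or the most that can be sent on paths of length at most $h$. No single tree holds the answers, even approximately. On a long path, any two consecutive nodes are joined by a short flow, and the two ends are not.

Two extreme cases are well understood. When $h$ is very large, the answer is the cut tree. When $k=1$, the cost is a distance, and approximate answers come from low-diameter decompositions [B] and distance oracles [TZ]. Simply using one after the other does not work. Take a path on $n$ nodes with capacities $n$, join a hub to each of its nodes by an edge of capacity 1, and make all lengths 1. The diameter is 2, and $n$ units can be sent between the ends of the path. Yet for $h<n-1$, at most $h$ units can be sent on paths of length at most $h$.

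Between the extremes, the accurate methods treat one pair or one source at a time. For one pair, a minimum-cost flow takes $m^{1+o(1)}$ time [CKL], and a nearly maximum length-bounded flow takes $\tilde O(m\cdot\mathrm{poly}(h,1/\varepsilon))$ time [HHS]. For one source and unit capacities, Suurballe and Tarjan [ST] solve the case $k=2$, and Bilò et al. [BDG] solve the general case exactly in $O(kn^2(k+\log n))$ time. Hop-constrained oblivious routings and length-constrained expander decompositions [GHZ], [HRG], [HHT] treat all pairs at once. However, they lose a polylogarithmic or larger factor in the capacities, so they do not distinguish $k$ units from $k/2$. For general capacities, we know of no earlier method that is accurate to $1-\varepsilon$ in the amount of flow and is substantially faster than treating the pairs separately.

In this paper we give such a method for undirected networks with polynomially bounded integer data. It is randomized and runs in $m^{1+o(1)}$ time when $\varepsilon\ge n^{-o(1)}$. It loses a factor $1-\varepsilon$ in the amount of flow and a factor $n^{o(1)}$ in the length or cost. An unbounded factor in the length is unavoidable for a structure of near-linear size (§5).

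The central result, Theorem 1, says that after a suitable random deletion of edges, ordinary cuts measure short flows. Each edge is deleted with small probability, so a given short flow is likely to survive almost intact. Conversely, nearly all of the flow value that survives between any pair can be achieved with short paths. A few ordinary cut trees then answer all the questions (§2).

The proof has two parts. In §3 we deal with connectivity classes that contain many nodes. We adapt isolating cuts [LP1], [AKT], and the sampling scheme used with them in [LP2], from cuts to node potentials. The growth argument and the rounding of a potential at a random level come from region growing [LR], [B].

In §4 we deal with the small classes, which are too numerous to be treated one at a time. Here we contract nodes, and contraction can create short paths that do not exist in the network. We show that after a random number of rounds of deletion, enough cuts of the cut tree can be contracted safely. The choice of these cuts uses supernodes with representatives, as in [G, §3.3.1], and heavy paths [SlT].

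## 2. Equivalent flow trees for short flows.

Throughout, $G$ is a connected simple undirected graph with $n$ nodes and $m$ edges. Its capacities $c_e$ and lengths $\ell_e$ are positive integers at most $W=n^{O(1)}$. Networks derived from $G$ may be disconnected and may have edges of length zero. Logarithms are to base 2, and $n$ exceeds a suitable constant. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$; running times are also meant in this sense.

A *flow* between disjoint node sets $A$ and $B$ assigns nonnegative real amounts to paths from $A$ to $B$, with at most $c_e$ in total on each edge $e$. Its *value* is the total amount, and its *cost* is the sum over paths of amount times length. We use the following quantities, with a superscript to name the network when necessary.

- $\lambda(s,t)$ is the maximum value of a flow between $s$ and $t$.
- $f_h(A,B)$ is the maximum value of a flow whose paths have length at most $h$. It is zero if either set is empty.
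- $\bar f_h(s,t)$ is the maximum value of a flow whose cost is at most $h$ times its value. Thus $f_h\le\bar f_h$.
- $d_k(s,t)$ is the minimum cost of a flow of value $k$, or $\infty$ if there is none.

A *cut tree* is a weighted tree on the nodes with two properties. The two sides of each tree edge form a cut whose capacity is the weight of that edge, and $\lambda(s,t)$ is the least weight on the tree path from $s$ to $t$.

We use two known algorithms, both for polynomially bounded integer data. A cut tree can be computed in $m^{1+o(1)}$ time [AKL, Theorem 1.1]. A minimum-cost circulation can be computed in $m^{1+o(1)}$ time [CKL], [BCK], and optimal dual potentials then follow from one near-linear time shortest path computation in the residual network [BNW].

**THEOREM 1.** *Let $1/n\le\varepsilon\le1/2$. There is a number*
$$\Gamma=\exp\Big(O\big((\log n)^{2/3}\,(\log(\varepsilon^{-1}\log n))^{1/3}\big)\Big)$$
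*and a randomized algorithm that, given $G$ and a positive integer $h$, finds in time $\Gamma m^{1+o(1)}$ a set $D$ of edges such that:*

1. *$\Pr[e\in D]\le\Gamma\ell_e/h$ for every edge $e$;*
2. *with high probability, $f^G_h(s,t)\ge(1-\varepsilon)\,\lambda^{G-D}(s,t)$ for all pairs $s,t$.*

Note that $\Gamma=n^{o(1)}$ whenever $\varepsilon\ge n^{-o(1)}$. The theorem is proved in §§3 and 4. We first show how it is used.

**ALGORITHM TREES.** The input is $G$ and $\varepsilon$, with $2/n\le\varepsilon\le1/2$. Let $\Gamma$ be the number that Theorem 1 gives for $\varepsilon/2$, and let $\alpha=\lceil8\Gamma/\varepsilon\rceil$. For each power of two $h$ with $1\le h<2nW$, do the following.

1. Draw $\Theta(\log n)$ independent sets $D$ by Theorem 1, with parameters $\varepsilon/2$ and $\alpha h$.
2. Compute a cut tree of each graph $G-D$.
3. Define $F_h(s,t)$ to be $1-\varepsilon/2$ times the median, over these trees, of the least weight on the path from $s$ to $t$.

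The number $\alpha$ obeys a bound of the same form as $\Gamma$. Path minima in a tree can be found in constant time and linear space [DLW]. So the output occupies $O(n\log^2n)$ words, and $F_h(s,t)$ can be evaluated in $O(\log n)$ time.

**THEOREM 2.** *Algorithm* TREES *runs in time $\Gamma m^{1+o(1)}$. With high probability, for all pairs $s,t$ and every $h$ that it uses,*
$$(1-\varepsilon)\,\bar f_h(s,t)\ \le\ F_h(s,t)\ \le\ f_{\alpha h}(s,t).$$

*Proof.* The time and the upper bound follow from Theorem 1. For the lower bound, fix a flow of value $\bar f=\bar f_h(s,t)$ and cost at most $h\bar f$. The expected amount on paths that meet $D$ is at most $\Gamma h\bar f/(\alpha h)\le\varepsilon\bar f/8$. Hence $\lambda^{G-D}(s,t)\ge(1-\varepsilon/2)\bar f$ with probability at least $3/4$. By the Chernoff bound and a union bound, the medians satisfy this inequality for all $s,t,h$ with high probability. □

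**COROLLARY 1.** *Given $s,t$ and a real $k>0$, let $h$ be least such that $F_h(s,t)\ge(1-\varepsilon)k$. Put $\hat d=\alpha hk$, or $\hat d=\infty$ if there is no such $h$. This takes $O(\log^2n)$ time, and whenever the bounds of Theorem 2 hold,*
$$d_{(1-\varepsilon)k}(s,t)\ \le\ \hat d\ \le\ 2\alpha\,d_k(s,t).$$
*If $k$ is an integer at most $1/(2\varepsilon)$, then also $d_k(s,t)\le2\hat d$.*

*Proof.* If $\hat d$ is finite then $f_{\alpha h}(s,t)\ge(1-\varepsilon)k$, which gives the left inequality. If $d_k$ is finite then $1\le d_k/k\le nW$. The power of two $h$ with $d_k/k\le h<2d_k/k$ has $\bar f_h\ge k$, which gives the right inequality.

Since capacities are integers, $d_k$ is linear in $k$ between consecutive integers, and $\lambda$ is an integer. So for the last statement, $d_{(1-\varepsilon)k}\ge d_{k-1/2}\ge d_k/2$. □

In particular, with unit capacities and $k\le n^{o(1)}$, we obtain for all pairs an $n^{o(1)}$-approximation to the least total length of $k$ edge-disjoint paths.

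## 3. Finding short flows in the large classes.

The following parameters are fixed for the rest of the paper:
$$r=\Big\lceil\Big(\frac{\log n}{\log(\varepsilon^{-1}\log n)}\Big)^{1/3}\Big\rceil,\qquad \rho=n^{1/r},\qquad L=\lceil32r/\varepsilon\rceil,$$
$$\sigma=4r(4r+1),\qquad q=3\sigma L .$$
A positive integer $R$ will be chosen in §4.4. Put $R_a=q^aR$ for $0\le a\le\sigma$, and $h_0=R_\sigma$.

In this section $H$ is a network on a set $V$ of at most $n$ nodes, $T\subseteq V$ is a set of *terminals*, and $\kappa>0$ is a threshold. We mark some edges of $H$. The goal is that every large set of terminals that remains $\kappa$-connected without the marked edges is joined in $H$ by short flows of value nearly $\kappa$.

### 3.1. Potentials in place of cuts.

**DEFINITION.** Let $A,B$ be disjoint nonempty sets. A *potential between $A$ and $B$ at price $P$* is a map $\pi:V\to[0,P]$ that equals $P$ on $A$ and $0$ on $B$. For an edge $e=xy$, write $\nabla_e\pi=|\pi(x)-\pi(y)|$.

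- The edge is *steep* if $\nabla_e\pi>\ell_e$.
- The edge *crosses* $\theta$ if $\pi$ is at most $\theta$ at one end and greater than $\theta$ at the other.
- The *width* of $\pi$ is the maximum over $\theta$ of the total capacity of the steep edges crossing $\theta$.
- The potential is *optimal* if it minimizes $E(\pi)=\sum_e c_e\max(0,\nabla_e\pi-\ell_e)$.

Minimizing $E$ is the linear programming dual of finding a flow from $A$ to $B$ that maximizes $P\cdot\text{value}-\text{cost}$. So an optimal potential is found by one minimum-cost circulation, with a return arc of cost $-P$.

**LEMMA 1.**

(a) *An optimal potential between $A$ and $B$ at price $P$ has width at most $f_P(A,B)$.*

(b) *Let $\pi$ have width $w$, and suppose $\pi(x)-\pi(y)\ge\delta>h$ for all $x\in A'$ and $y\in B'$. Then $(1-h/\delta)f_h(A',B')\le w$.*

(c) *Let $\pi$ be optimal between $A$ and $B$, and $\pi'$ optimal between $A'\supseteq A$ and $B'\subseteq B$, at the same price. Then $\min(\pi,\pi')$ is optimal between $A$ and $B$.*

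*Proof.* (a) Take an optimal flow. By complementary slackness, every steep edge is saturated, and every path used satisfies $\sum_e\max(\ell_e,\nabla_e\pi)=P$. Such a path has length at most $P$. Moreover $\pi$ is monotone along it, so it crosses each $\theta\in[0,P)$ exactly once. Thus the width is at most the value of the flow, which is at most $f_P(A,B)$.

(b) Choose $\theta$ uniformly in an interval of length $\delta$ lying between $\pi(B')$ and $\pi(A')$. Every path from $A'$ to $B'$ crosses $\theta$. If the path has length at most $h$, its edges that are not steep cross $\theta$ with probability at most $h/\delta$. Take expectations over $\theta$ and sum over the paths of a flow.

(c) Each term of $E$ is a convex function of a difference $\pi(x)-\pi(y)$. Hence $E(\min(\pi,\pi'))+E(\max(\pi,\pi'))\le E(\pi)+E(\pi')$. The minimum is a potential between $A$ and $B$, and the maximum is one between $A'$ and $B'$. So both are optimal. □

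**DEFINITION.** Put $\kappa_a=\kappa(1-3/q)^a$, so that $\kappa_\sigma\ge\kappa(1-1/L)$. Sets $A$ and $B$ are *$a$-far* if $f^H_{R_a}(A,B)<\kappa_a$. An *$a$-barrier* is a potential at price $R_a$ with width less than $\kappa_a$.

Sets that are $a$-far are also $(a-1)$-far, and subsets of $a$-far sets are $a$-far. Parts (a) and (b) of Lemma 1 give the following.

**COROLLARY 2.** *If $A$ and $B$ are $a$-far, every optimal potential between them at price $R_a$ is an $a$-barrier. If $a\ge1$ and an $a$-barrier drops by at least $R_a/3$ from one set to another, then those sets are $(a-1)$-far.*

### 3.2. The algorithm.

**ALGORITHM SPLIT.** The input is a set $C\subseteq T$. The algorithm marks some edges and divides $C$ into parts.

1. Choose $b$ uniformly from $\{2,\dots,\sigma\}$, and $p$ uniformly from $\{2^{-i}:1\le i\le\lceil\log n\rceil+1\}$.
2. Sample each member of $C$ independently with probability $p$. Independently choose $x\in C$ uniformly. Let $Q$ consist of $x$ and the sample. If $|Q|=1$, stop.
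3. Number the members of $Q$ in binary, starting from 0. For each bit position, compute an optimal potential at price $R_b$ between the members with bit 1 and those with bit 0. For $t\in Q$, let $W_t$ be the set of nodes at which each of these potentials lies strictly on the same side of $R_b/2$ as it does at $t$.
4. For each $t\in Q$, compute an optimal potential $\psi_t$ at price $R_{b-1}$ between $t$ and $V-W_t$. Choose $\theta_t$ uniformly in $[R_{b-1}/3,\,2R_{b-1}/3)$, and let $X_t=\{y:\psi_t(y)>\theta_t\}$.
5. Mark each edge leaving $X_t$ that is not steep for $\psi_t$. If the steep edges leaving $X_t$ have total capacity less than $\kappa$, split $X_t\cap C$ off as a new part.

The sets $W_t$ are disjoint, and $t\in X_t\subseteq W_t$. Step 4 can be done with $V-W_t$ contracted, so its problems have total size linear in the size of $H$.

An edge $e$ can be marked only for the at most two sets $W_t$ that contain an end of $e$. For each of them it is marked with probability at most $3\ell_e/R_{b-1}$. Therefore, whatever has happened before,
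$$\Pr[\text{a call of SPLIT marks }e]\ \le\ 6\ell_e/R. \tag{1}$$
An edge of length zero is never marked.

Let $\mu=O(r^2\log n)$ be the number of choices of $(b,p)$, and put
$$\gamma=\frac1{2^{13}\mu^3\rho},\qquad S=\lceil\rho/\gamma\rceil .$$

**ALGORITHM LARGE.** The input is $H$, $T$ and $\kappa$. Start with the partition of $T$ into one part. Call a part *big* if it has at least $|T|/(4\rho)$ members. Repeat the following $4rS$ times: apply SPLIT to every big part. Output all the marked edges.

Marked edges stay in $H$ during the algorithm, so the meaning of "$a$-far" does not change. There are at most $4\rho$ big parts at any time, so SPLIT is called $O(r\mu^3\rho^3)$ times.

### 3.3. Correctness of Algorithm LARGE.

Fix a part $C$. For $t\in C$, let $\nu_a(t)$ be the minimum of $|Y\cap C|$ over all sets $Y\subseteq V$ such that $t\in Y$ and $t$ is $a$-far from $V-Y$. The set $Y=V$ always qualifies. So $1\le\nu_a(t)\le|C|$, and $\nu_a(t)$ is nondecreasing in $a$.

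In a call of SPLIT with $|Q|\ge2$, say that $t\in Q$ is *isolated* if it is $b$-far from $Q-t$. Put
$$U_t=\{y\in C:\psi_t(y)\ge\tfrac23R_{b-1}\},\qquad Z_t=\{y\in C:\psi_t(y)\le\tfrac13R_{b-1}\}.$$

**LEMMA 2.** *Let $t$ be isolated. Then every pair in $U_t\times Z_t$ is $(b-2)$-far and is separated by the call. Also $|U_t|\ge\nu_{b-2}(t)$, and $|Z_t|\ge\nu_{b-2}(y)$ for every $y\in Q-t$. Finally, $|Z_t|\ge|C|/2$ for all but at most one $t$.*

*Proof.* Take an optimal potential between $t$ and $Q-t$ at price $R_b$. Replace it by its minimum with all the potentials $\pi$ of step 3, using $R_b-\pi$ instead of $\pi$ when the bit of $t$ is 0. By Lemma 1(c) the result is still optimal, so it is a $b$-barrier. It is at most $R_b/2$ outside $W_t$. By Corollary 2, $t$ is $(b-1)$-far from $V-W_t$, and so $\psi_t$ is a $(b-1)$-barrier.

It follows that $X_t\cap C$ is split off in step 5, which separates $U_t$ from $Z_t$. Now apply Corollary 2 to $\psi_t$ three times:

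- to $U_t$ and $Z_t$, which shows that their pairs are $(b-2)$-far;
- to $t$ and $\{\psi_t<\frac23R_{b-1}\}$, which gives the bound on $|U_t|$;
- to $\{\psi_t>\frac13R_{b-1}\}$ and $y\in Q-t$, where $\psi_t(y)=0$, which gives the first bound on $|Z_t|$.

Finally $Z_t\supseteq C-W_t$, and at most one of the disjoint sets $W_t$ holds more than half of $C$. □

**LEMMA 3.** *Let $a\ge0$ and $a+4r+1\le\sigma$. Suppose $C$ contains $P$ ordered pairs that are $(a+4r+1)$-far. Then a call of* SPLIT *separates, in expectation, at least $\gamma P$ ordered $a$-far pairs of $C$.*

*Proof.* Say that $t$ *fits* $(b,p)$ if
$$\nu_b(t)\le|C|/2,\qquad \nu_b(t)\le\rho\,\nu_{b-2}(t),\qquad \tfrac14<p\,\nu_b(t)\le\tfrac12 .$$
If $\nu_{a'+2r}(t)\le|C|/2$, then $t$ fits some $(b,p)$ with $a'+2\le b\le a'+2r$. Indeed, the $r$ ratios $\nu_{a'+2i}(t)/\nu_{a'+2i-2}(t)$ have product at most $n=\rho^r$, so one of them is at most $\rho$.

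Suppose that $t$ fits the pair chosen in step 1, and let $Y_t$ attain $\nu_b(t)$. With probability at least $p/2$, the node $t$ is sampled and no other member of $Y_t\cap C$ is. This event is independent of $x$. If also $x\notin Y_t$, then $t$ is isolated. By Lemma 2, an isolated $t$ that fits has
$$|U_t|>\frac1{4p\rho}. \tag{2}$$
The sets $U_t$ are disjoint, so the pairs that Lemma 2 supplies for different $t$ are distinct.

Put $K=128\mu$, and call $t$ *light* if $\nu_{a+2r}(t)\le|C|/K$.

*Case* 1. At least $|C|/4$ members of $C$ are light. Then some $(b,p)$ with $a+2\le b\le a+2r$ is fitted by a set $I$ of at least $|C|/(4\mu)$ light terminals. For this pair, $p>K/(4|C|)$. Suppose it is chosen.

For $t\in I$ we have $x\notin Y_t$ with probability at least $1/2$. So the expected number of isolated members of $I$ is at least $p|I|/4\ge K/(64\mu)=2$. All but one of them have $|Z_t|\ge|C|/2$. By (2), the expected number of $a$-far pairs separated is at least
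$$\Big(\frac{p|I|}4-1\Big)\frac{|C|}{8p\rho}\ \ge\ \frac{|I||C|}{64\rho}\ \ge\ \frac{|C|^2}{256\mu\rho}\ \ge\ \frac P{256\mu\rho}.$$

*Case* 2. More than $3|C|/4$ members of $C$ are not light. Consider an $(a+4r+1)$-far pair and an optimal potential between its two nodes. The nodes strictly above half the price and those strictly below it form disjoint sets, so one of these sets holds at most half of $C$. By Corollary 2, one node $t$ of the pair has $\nu_{a+4r}(t)\le|C|/2$.

There are therefore at least $P/(2|C|)$ such terminals. Some $(b,p)$ with $b\ge a+2r+2$ is fitted by a set $I$ of at least $P/(2\mu|C|)$ of them. Suppose it is chosen.

For $t\in I$, with probability at least $1/4$ the node $x$ is outside $Y_t$ and is not light. If this happens and $t$ is isolated, Lemma 2 gives $|Z_t|\ge\nu_{b-2}(x)>|C|/K$. By (2), the expected number of $a$-far pairs separated is at least
$$|I|\cdot\frac p8\cdot\frac1{4p\rho}\cdot\frac{|C|}K\ \ge\ \frac P{2^{13}\mu^2\rho}.$$

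In either case the required $(b,p)$ is chosen with probability $1/\mu$. □

**THEOREM 3.** *Let $D$ be the output of Algorithm* LARGE. *With probability at least $1-n^{-2}$, the following holds. Whenever at least $|T|/(4\rho)$ terminals are pairwise $\kappa$-connected in $H-D$, every two of them satisfy $f^H_{h_0}(s,t)\ge\kappa(1-1/L)$.*

*Proof.* Let $y_a(\tau)$ be the expected number of ordered $a$-far pairs that lie in a common big part after $\tau$ repetitions. It is nonincreasing in $\tau$. By Lemma 3,
$$y_a(\tau)-y_a(\tau+1)\ge\gamma\,y_{a+4r+1}(\tau).$$
Summing over $S$ consecutive repetitions gives $y_a(\tau)\ge\rho\,y_{a+4r+1}(\tau+S)$. Applying this $4r$ times gives $y_\sigma(4rS)\le n^2\rho^{-4r}=n^{-2}$. So with the stated probability, no big part contains a $\sigma$-far pair at the end.

Terminals in different parts are separated by a cut of capacity less than $\kappa$ in $H-D$. Hence a set as in the statement lies in one part, and that part is big. □

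## 4. Finding short flows in the small classes.

To reach the small classes, we divide the terminals into groups and give each group its own contracted network. This needs care. Take a long cycle in which one edge $uv$ has capacity 10 and all the others have capacity 1. The set $\{u,v\}$ is one side of a minimum cut. After the other side is contracted, 11 units go from $u$ to $v$ on paths of at most two edges. In the cycle, one of these units must go all the way around.

We will contract a cut only when a short flow is likely to nearly saturate it. Each such cut introduces a small error, so a group can afford only a few of them. At the same time, the networks of different groups must not overlap much.

### 4.1. Groups and fences.

Fix a target value $k>0$ and put $\eta=k/L$. The *level* of a pair of nodes is
$$\mathrm{lev}(x,y)=\min(L,\lfloor\lambda(x,y)/\eta\rfloor),$$
with $\mathrm{lev}(x,x)=L$. The level of an edge of a cut tree is the level of its two ends.

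An *$i$-class* is an equivalence class of nodes under the relation $\mathrm{lev}\ge i$. It is the node set of a subtree of the cut tree. Given a nonempty terminal set $T$, put $N=|T|/\rho$, and call a class *large* if it contains at least $N$ terminals.

**LEMMA 4.** *Given a cut tree, the terminals whose $L$-class is not large can be partitioned into groups, and each group can be given at most four tree edges, called its fences, with the following properties.*

1. *Each group has fewer than $N$ terminals. If it contains one terminal of an $L$-class, it contains them all.*
2. *Each fence $e$ has level less than $L$ and has the whole group on one side, called the near side. For each $u$ in the group, the far side contains at least $N/2$ terminals $x$ with $\mathrm{lev}(u,x)\ge\mathrm{lev}(e)$.*
3. *Call the intersection of the near sides the region of the group. Every node lies in at most $\Delta=L(2+\log\rho)^2$ regions.*

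*Proof.* The 0-class is large. So each terminal in question has a unique $i<L$ for which its $i$-class is large and its $(i+1)$-class is not. We treat each $i$ separately. Each large $i$-class gets up to two fences, shared by all its groups, and each group gets up to two more.

*Fences between classes.* There are at most $\rho$ large $i$-classes. If there are any, choose a representative node in each. Scan the tree edges in order of nonincreasing level. Keep an edge unless it would join two components that both contain a representative. All edges of level at least $i$ are kept. So the final components, which we call supernodes, each contain exactly one large $i$-class.

Let a rejected edge $e$ join the supernodes of classes $C$ and $C'$. When $e$ was scanned, its ends were already joined to $C$ and $C'$ by edges of level at least $\mathrm{lev}(e)$. Hence $\mathrm{lev}(u,x)\ge\mathrm{lev}(e)$ for all $u\in C$ and $x\in C'$. Thus $e$ has property 2 for any group inside $C$.

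Root the tree of supernodes. Give each class the edge to its parent and the edge to a child with the most descendants, when these exist. Suppose a node $y$ is on the near side of all these fences of $C$. Then either $y$ is in the supernode of $C$, or the path down to $y$ leaves that supernode through another child. Each step to such a child at least halves the number of descendants. So this happens for at most $1+\log\rho$ classes $C$.

*Fences within a class.* Let $C$ be a large $i$-class. In its subtree, shrink each $(i+1)$-class to a point, weighted by its number of terminals. All the remaining edges have level $i$. Root this tree at a weighted centroid, so that the subtree of each child of the root has at most half the total weight. The *trunk* is the set of points whose subtrees have weight at least $N$; it contains the root. Form two kinds of groups, discarding empty ones.

- For each trunk point of weight less than $N$, take its terminals. The fences are the edge to its parent, if there is one, and the edge to a child with heaviest subtree, if that child is in the trunk.
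- For each maximal subtree outside the trunk, take all its terminals. The fence is the edge above the subtree.

These groups partition the terminals of $C$ whose $(i+1)$-class is not large, and they have property 1. The far side of a parent edge contains at least half the terminals of $C$. The far side of a child edge used as a fence contains at least $N$ of them. This gives property 2.

Any node $y$ lies on the same side of these fences as the point of $C$ nearest to it in the cut tree. Consider the path from the root to that point. The groups that have $y$ on the near side of all their fences within $C$ are among the following:

- one group of the second kind;
- the group of the last trunk point on the path;
- the groups of trunk points from which the path goes to a trunk child other than the chosen one.

Each step of the last type at least halves the weight of the subtree, and that weight stays between $N$ and $\rho N$. So there are at most $2+\log\rho$ such groups. Multiplying the two counts and summing over $i$ gives property 3. □

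The far sides of the fences of one group are pairwise nested or disjoint, since they are subtrees when the cut tree is rooted in the group.

**DEFINITION.** The *network of a group* is obtained by contracting each maximal far side to one new node and deleting loops. Every edge at a new node is given length zero, and parallel edges at new nodes are merged by adding their capacities.

### 4.2. The algorithm.

**ALGORITHM SHORT.** The input is a network $H$ and a terminal set $T$. The value $k$ is fixed.

1. If $|T|\le1$, stop. Otherwise put $H_0=H$, and choose $J$ uniformly from $\{0,\dots,M-1\}$, where $M=\lceil16rL\rho\rceil$.
2. For $j=0,\dots,J$, do *round* $j$: run LARGE on $H_j$ and $T$ with each threshold $\kappa=i\eta$, $1\le i\le L$. Delete all the marked edges from $H_j$ to get $H_{j+1}$.
3. Compute a cut tree of $H_J$ (not of $H_{J+1}$), and form the groups of Lemma 4.
4. For each group $T'$, build its network $H'$ from $H_J$, and call SHORT on $H'$ and $T'$.

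The output is the set of all edges marked in this call and in the recursive calls. Only edges of positive length are marked, and every such edge of $H'$ is an edge of $H$. So the output is a set of edges of $H$.

### 4.3. Contraction despite lengths.

Theorem 3 says that certain flows that exist in $H_{j+1}$ can be made short in $H_j$. To justify a contraction, we need the cut and the short flow to be in the same network. The random choice of $J$ provides this.

Fix a terminal $u$. Round $j$ is *stable* for $u$ if fewer than $N/4$ terminals $x$ have a lower value of $\mathrm{lev}(u,x)$ in $H_{j+1}$ than in $H_j$. The call is *good* for $u$ if round $J$ is stable for $u$ and the conclusion of Theorem 3 holds for all $L$ runs of LARGE in that round.

**LEMMA 5.** *The call is good for $u$ with probability at least $1-1/(2r)$. Suppose that it is good, that $i\ge1$, and that $Y$ is a set of at least $N/2$ terminals in the $i$-class of $u$ in $H_J$. Then the $i$-class of $u$ in $H_{J+1}$ meets $Y$, and every terminal $x\ne u$ of that class satisfies*
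$$f^{H_J}_{h_0}(u,x)\ge(i-1)\eta .$$

*Proof.* Imagine that all $M$ rounds are performed and that $J$ is chosen afterwards. The sum of $\mathrm{lev}(u,x)$ over the terminals $x$ starts at no more than $L|T|$ and never increases. Each unstable round lowers it by at least $N/4$. So at most $4L\rho$ rounds are unstable, and round $J$ is unstable with probability at most $1/(4r)$. The runs of LARGE in round $J$ fail with total probability at most $Ln^{-2}\le1/(4r)$.

In a good call, more than $N/4=|T|/(4\rho)$ members of $Y$ remain in the $i$-class of $u$ in $H_{J+1}$. Apply Theorem 3 to the terminals of this class, with $\kappa=i\eta$, and note that $i\eta(1-1/L)\ge(i-1)\eta$. □

**LEMMA 6.** *Suppose the call is good for $u$. Let $u$ and $v$ be distinct members of a group with network $H'$. Then for every $h$,*
$$f^{H_J}_{h+8h_0}(u,v)\ \ge\ f^{H'}_h(u,v)-8\eta .$$

*Proof.* Let $X$ be one of the contracted far sides, and let $i$ be the level of its fence. Since $i<L$, the edges of $H_J$ leaving $X$ have total capacity less than $(i+1)\eta$.

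If $i\ge1$, property 2 of Lemma 4 and Lemma 5 give a node $x\in X$ and a flow in $H_J$ from $u$ to $x$, of value at least $(i-1)\eta$, on paths of length at most $h_0$. From each of these paths keep the final segment that begins with its last edge entering $X$. Call these segments the *legs* of $X$. If $i=0$, take no legs.

For an edge $e$ leaving $X$, let $a_X(e)\le c_e$ be the amount on the legs that begin with $e$. In both cases,
$$\sum_{e\text{ leaving }X}\big(c_e-a_X(e)\big)\le2\eta .$$

Take a flow from $u$ to $v$ in $H'$ on simple paths of length at most $h$. Distribute the flow on each merged edge among the edges that it stands for. Now reduce the amounts on the paths until, for each $X$, every edge $e$ leaving $X$ carries at most $a_X(e)$. There are at most four sets $X$, so at most $8\eta$ is lost.

Suppose a path enters the node of $X$ by $e$ and leaves it by $e'$. Route it inside $X$ along a leg beginning with $e$ to $x$, and then backwards along a leg beginning with $e'$. Divide the flow on each boundary edge among its legs in proportion to their amounts. No leg then carries more than its original amount. Apart from their first edges, the legs of $X$ lie inside $X$, and the sets $X$ are disjoint. So all capacities are respected.

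Each path visits at most four new nodes. Each visit adds at most $2h_0$ to its length, including the lengths of $e$ and $e'$ in $H_J$. Finally, remove any cycles from the resulting walks. □

**THEOREM 4.** *Let $|T|\le\rho^z$ for an integer $1\le z\le r$, and let $D$ be the output of* SHORT *on $H$ and $T$. For any distinct $u,v\in T$, with probability at least $1-z/(2r)$,*
$$\lambda^{H-D}(u,v)<k\qquad\text{or}\qquad f^H_{8zh_0}(u,v)\ge k-8z\eta .$$

*Proof.* We use induction on $z$. By Lemma 5, at a cost of $1/(2r)$ in probability, we may assume that the call is good for $u$. If $u$ and $v$ are in different $L$-classes of $H_{J+1}$, the first alternative holds. So assume that they are in the same $L$-class of $H_{J+1}$, and hence of $H_J$.

*Case* 1. Their $L$-class in $H_J$ is large. Lemma 5, with $i=L$, gives $f^{H_J}_{h_0}(u,v)\ge k-\eta$. Since $H_J$ is a subgraph of $H$, the second alternative holds.

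*Case* 2. Their $L$-class in $H_J$ is not large. Then $u$ and $v$ are in the same group $T'$, and $2\le|T'|<\rho^{z-1}$. In particular $z\ge2$. Let $D'$ be the output of the recursive call on $H'$ and $T'$, which uses fresh random choices. By induction, one of the two alternatives holds for that call, except with probability $(z-1)/(2r)$.

A cut of capacity less than $k$ in $H'-D'$ expands to a cut of the same capacity in $H_J-D'$, and $H-D$ is a subgraph of $H_J-D'$. This gives the first alternative. If instead $f^{H'}_{8(z-1)h_0}(u,v)\ge k-8(z-1)\eta$, Lemma 6 gives the second. □

### 4.4. Proof of Theorem 1.

If $h\ge nW$, take $D$ to be empty. Otherwise multiply all lengths by $8rq^\sigma$ and put $R=h$. The length $8rh_0$ then corresponds to length $h$ in the original units. Below, $\ell_e$ and $f_h$ refer to the original units.

For each $k=(1+\varepsilon/2)^i$, $i\ge0$, up to the total capacity of $G$, run SHORT independently $\Theta(\log n)$ times on $G$, with all nodes as terminals. Let $D$ be the union of the outputs. There are $O(\varepsilon^{-1}\log^2n)$ runs in all.

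*Short flows.* Apply Theorem 4 with $z=r$, noting that $8r\eta\le\varepsilon k/4$. For a given pair and a given $k$, each run succeeds with probability at least $1/2$. The first alternative is preserved when more edges are deleted. So with high probability, for all $s,t$ and all these $k$,
$$\lambda^{G-D}(s,t)<k\qquad\text{or}\qquad f^G_h(s,t)\ge(1-\varepsilon/4)k .$$
If the integer $\lambda^{G-D}(s,t)$ is positive, take the largest $k$ not exceeding it. Then
$$f^G_h(s,t)\ \ge\ \frac{1-\varepsilon/4}{1+\varepsilon/2}\,\lambda^{G-D}(s,t)\ \ge\ (1-\varepsilon)\,\lambda^{G-D}(s,t).$$

*Deletion probabilities.* In one run, the calls that have at least two terminals have depths $0,\dots,r-1$. By property 3 of Lemma 4, a node of $G$ appears uncontracted in at most $\Delta^j$ calls of depth $j$. An edge can be marked only in calls where both its ends are uncontracted.

Each call makes at most $ML\cdot O(r\mu^3\rho^3)=O(r^2L^2\mu^3\rho^4)$ calls of SPLIT. By (1), each of those marks $e$ with probability at most $48rq^\sigma\ell_e/h$. Summing over all runs and calls gives $\Pr[e\in D]\le\Gamma\ell_e/h$, with
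$$\Gamma=q^\sigma\Delta^r\rho^4(\varepsilon^{-1}\log n)^{O(1)}.$$
Put $\Lambda=\log(\varepsilon^{-1}\log n)$, which is $O(\log n)$. Both $\log q$ and $\log\Delta$ are $O(\Lambda)$. Hence
$$\log\Gamma=O\big(r^2\Lambda+(\log n)/r\big)=O\big((\log n)^{2/3}\Lambda^{1/3}\big).$$
In particular, all the scaled lengths and prices are polynomially bounded.

*Time.* A network of depth $j$ has at most $4j$ contracted nodes and at least one node of $G$. Its edges are edges of $G$ and merged edges at contracted nodes. So the networks of one depth in one run have total size $O(\Delta^r(m+r^2n))$.

A call of SPLIT solves $O(\log n)$ minimum-cost circulation problems on its network, together with the problems of step 4, whose total size is linear. A call of SHORT also computes one cut tree. Problems of the same depth are independent and can be passed to the subroutines together, as a disjoint union. Thus it does not matter that the numbers in a small network may be large compared with its size.

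The groups and fences are found in near-linear time for each level $i$. The network of a group is built by scanning the edges at the nodes of its region, except for the capacities between two far sides. Each far side is an interval, or the complement of an interval, in a preorder of the cut tree. So those capacities are two-dimensional range sums, available in polylogarithmic time after near-linear preprocessing.

Multiplying the sizes by the numbers of calls counted above gives total time $\Gamma m^{1+o(1)}$. □

## 5. Additional comments and extensions.

(1) Some loss in length is necessary. With unit capacities, Theorem 1 says that nodes connected in $G-D$ are within distance $h$ in $G$. The lower bound for low-diameter decompositions [B] therefore gives $\Gamma=\Omega(\log n)$.

A similar limit applies to any structure with the guarantee of Theorem 2, by the girth argument of [TZ]. Take a connected graph of girth greater than $\alpha+1$ with $n^{1+\Omega(1/\alpha)}$ edges, and unit capacities and lengths. For any connected spanning subgraph, the values $F_1$ reveal exactly which edges are present. So a structure of $n\,\mathrm{polylog}\,n$ bits must have $\alpha=\Omega(\log n/\log\log n)$.

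We do not know whether $\Gamma$ can be made polylogarithmic. The loss in our proof comes from the $\sigma$ scales of §3, the overlap $\Delta$ at each depth, and the powers of $\rho$ in the number of calls.

(2) The loss of $\varepsilon k$ units is removed in almost-linear time only for integers $k\le n^{o(1)}$. For larger $k$, the last unit of flow may cost far more than all the others together, and Corollary 1 does not estimate that cost.

(3) Like an equivalent flow tree, the output of Algorithm TREES holds values and not flows. A flow within the reported cost can be found, when it is wanted, by one minimum-cost flow computation. Also, the short flows promised by Theorem 1 lie in $G$ and may use edges of $D$, as in a decomposition with weak diameter bounds.

## 6. Conclusion.

In an undirected network with polynomially bounded integer capacities and lengths, minimum-cost flows and length-bounded flows can be estimated for all pairs in almost-linear randomized time. The estimates lose a factor $1-\varepsilon$ in the amount of flow, for $\varepsilon\ge n^{-o(1)}$, and a factor $n^{o(1)}$ in the length. They are stored in ordinary cut trees, because a random deletion of edges makes minimum cuts account for distance as well as capacity. Whether the length factor can be made polylogarithmic, and whether the full amount of flow can be kept for every $k$, remain open.
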